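\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{structure}{Structure}
\def\T{^{\rm T}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\df{\mathrm{df}}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}
\def\wh{\widehat}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}

\title{Sharp Prediction Bounds for Nested Reduced-Rank Regression via Effective Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested reduced-rank regression (NRRR) relates multivariate functional responses and predictors through a two-level low-rank structure. Liu, Ma and Chen proved that it attains the error rate of ordinary reduced-rank regression, and conjectured a faster rate. We show that the error of NRRR, with or without a ridge penalty, is governed by the effective degrees of freedom of the hardest of four explicit families of linear submodels. The resulting oracle inequality holds for every fixed design and allows misspecification and correlated sub-Gaussian errors. Without a penalty it determines the minimax risk of each individual design up to a universal constant, which proves the conjecture. With a penalty it adapts to the spectrum of the design and can be much smaller than the number of parameters. The only cost is a logarithmic rescaling of the penalty, which no estimator can avoid in general. For predictors with decaying eigenvalues and errors with trace-class covariance, the bound is free of the numbers of basis functions. The ranks and the penalty may be selected from the data.
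\end{abstract}

\section{Introduction}

Many studies record several curves on each subject and seek to predict one group of curves from another. A standard model for a $d$-dimensional response $y(t)$ and a $p$-dimensional predictor $x(s)$ is
\begin{equation}\label{eq:flm}
y(t)=\int C_0(s,t)x(s)\,ds+\epsilon(t).
\end{equation}
Expanding $n$ observations in $J_x$ and $J_y$ basis functions gives a regression $Y=XC_0+E$ with a $J_xp\times J_yd$ coefficient matrix. Liu, Ma and Chen (2020), hereafter LMC, proposed nested reduced-rank regression (NRRR) for this problem. Their model has $r_x$ latent predictor curves and $r_y$ latent response curves, linked by a matrix of rank $r$. For independent $N(0,\sigma^2)$ errors, known ranks and any design, their Theorem 2 states that, with high probability,
\begin{equation}\label{eq:lmc}
\|X\wh C-XC_0\|_F^2\lesssim\sigma^2r\{\rank(X)+J_yd\}.
\end{equation}
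This is the rate of Bunea, She and Wegkamp (2011) for ordinary reduced-rank regression, and it shows no benefit from small $r_x$ or $r_y$. LMC conjectured a faster rate. They also asked for a non-asymptotic analysis under conditions suited to designs that come from curves. They used a ridge version, NRRS, in their experiments, without theory.

Later work on tensors gives partial answers, because the nested structure is a tensor train of order four (Oseledets, 2011). Luo and Zhang (2022) and Qin and Zhu (2024) obtained errors proportional to the number of parameters for Tucker and tensor-train regression, respectively. Both assume a restricted isometry property, which fails when the spectrum of the design decays. The covering bounds of Zhang and Kileel (2023) for polynomial images apply to any design, and by chaining give the parameter count times a logarithm. All of these rates grow with $J_x$ and $J_y$.

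In linear ridge regression the parameter count is replaced by the effective degrees of freedom; see, e.g., Caponnetto and De Vito (2007). Mukherjee and Zhu (2011) and Brogat-Motte et al.\ (2022) combined a ridge penalty with one rank constraint between predictors and responses. That constraint is preserved when the design is whitened, whereas the constraint involving $r_x$ is not. The latter leads to a trace regression with arbitrary design. For such problems nuclear-norm methods give fast rates under conditions on the design and slow rates without them (Koltchinskii, Lounici and Tsybakov, 2011).

In this paper we show that effective degrees of freedom also govern the nested model, for every design. Holding three of its four factors fixed leaves a linear regression. Let $\df(\lambda)$ be the largest ridge degrees of freedom among these regressions, and put
\[
L=\log(ep/r_x).
\]
We prove that NRRR with ridge penalty $\lambda\ge0$ satisfies
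\[
\E\|X\wh C_\lambda-XC_0\|_F^2\lesssim\lambda\|C_0\|_F^2+\sigma^2\df(\lambda/L).
\]
At $\lambda=0$ this is the minimax rate for each $X$, and it implies \eqref{eq:lmc}. For $\lambda>0$ the factor $L$ has the best possible order. We know of no earlier bound of this kind, even for trace regression with a single rank constraint. The general idea of comparing a problem with its hardest simple subproblem is classical (Donoho, Liu and MacGibbon, 1990).

Section \ref{sec:model} sets up the model and defines $\df(\lambda)$. Section \ref{sec:theory} states the main results, and Section \ref{sec:app} evaluates them for generic and functional designs. Section \ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\section{Nested Reduced-Rank Regression}\label{sec:model}

\subsection{Model Formulation}

We observe $Y=M+E\in\R^{n\times J_yd}$, with $M$ deterministic, and a fixed nonzero design $X=(X_1,\ldots,X_{J_x})$, $X_j\in\R^{n\times p}$. The mean $M$ is approximated by $XC$. A \emph{frame} is a matrix with orthonormal columns.

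\begin{structure}[LMC]
The set $\Omega=\Omega(r_x,r,r_y)$ consists of the matrices
\[
C=(I_{J_x}\otimes V)BA\T(I_{J_y}\otimes U\T),
\]
where $V\in\R^{p\times r_x}$ and $U\in\R^{d\times r_y}$ are frames, $B\in\R^{J_xr_x\times r}$ and $A\in\R^{J_yr_y\times r}$.
\end{structure}

Let $C^{\rightarrow}$ place the $J_x$ row blocks of $C$ side by side, and let $C^{\downarrow}$ stack its $J_y$ column blocks. Then $\Omega$ is the closed cone given by $\rank(C^{\rightarrow})\le r_x$, $\rank(C)\le r$ and $\rank(C^{\downarrow})\le r_y$. We take the ranks to be positive, with
\begin{equation}\label{eq:adm}
r_x\le\min(p,J_xr),\qquad r_y\le\min(d,J_yr),\qquad r\le\min(J_xr_x,J_yr_y).
\end{equation}
A rank that violates \eqref{eq:adm} can be lowered without changing $\Omega$.

In Model \eqref{eq:flm}, take orthonormal bases $\phi_j(s)$ and $\psi_k(t)$. Row $i$ of $X_j$ is $\int\phi_j(s)x_i(s)\T ds$, and $Y$ is formed similarly. A matrix $C$ with $p\times d$ blocks $C_{jk}$ represents the surface $C(s,t)=\sum_{j,k}\phi_j(s)\psi_k(t)C_{jk}\T$. Its $L^2$ norm is $\|C\|_F$, and
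\[
\|XC\|_F^2=\sum_{i=1}^n\int\Big\|\int C(s,t)x_i(s)\,ds\Big\|^2dt .
\]
Our bounds therefore also control the integrated functional prediction error.

\subsection{Estimation}

For $\lambda\ge0$, let
\begin{equation}\label{eq:est}
\wh C_\lambda\in\arg\min_{C\in\Omega}\{\|Y-XC\|_F^2+\lambda\|C\|_F^2\}.
\end{equation}
This is NRRR when $\lambda=0$ and NRRS when $\lambda>0$. For $\lambda=0$ and singular $X\T X$ the minimum need not be attained. In the case $\lambda=0$ we therefore allow any measurable choice whose criterion is within $\sigma^2$ of the infimum, and denote it by $\wh C$.

\subsection{Effective Degrees of Freedom}

Let $Z$ be a matrix or linear map with singular values $d_1\ge d_2\ge\cdots$, padded with zeros. With $0/0=0$, write
\[
h_{\lambda,k}(Z)=\sum_{j\le k}\frac{d_j^2}{d_j^2+\lambda},\qquad h_\lambda(Z)=h_{\lambda,\infty}(Z).
\]
Thus $h_\lambda(Z)$ is the trace of the ridge hat matrix, and $h_0(Z)=\rank(Z)$. Split $B$ into row blocks $B_j\in\R^{r_x\times r}$, and set
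\[
X_V=X(I_{J_x}\otimes V),\qquad X_B=\sum_{j=1}^{J_x}B_j\T\otimes X_j .
\]
These are the two working designs in the alternating algorithm of LMC. The second represents the map $V\mapsto\sum_jX_jVB_j$. Let $\Gamma$ be the $J_y\times J_y$ matrix in Assumption \ref{as:1} below, which is the identity for white noise. Define
\begin{align*}
\df_V(\lambda)&=\max_Bh_\lambda(X_B),&
\df_B(\lambda)&=r\max_Vh_\lambda(X_V),\\
\df_A(\lambda)&=r_y\tr(\Gamma)\max_Vh_{\lambda,r}(X_V),&
\df_U(\lambda)&=d\max_Vh_{\lambda,r_y}(I_{J_y}\otimes X_V),
\end{align*}
where $V$ ranges over $p\times r_x$ frames and $B$ satisfies $\sum_jB_jB_j\T=I_{r_x}$. The subscript of $\df$ names the factor left free. Finally,
\[
\df(\lambda)=\max\{\df_V(\lambda),\df_B(\lambda),\df_A(\lambda),\df_U(\lambda)\}.
\]
For $\Gamma=I$, this is the ridge degrees of freedom of a linear subspace contained in $\Omega$ (Lemma \ref{lem:sub}). The definition gives $\df(\lambda)\le\df(\lambda/c)\le c\,\df(\lambda)$ for $c\ge1$. Counting ranks gives
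\begin{equation}\label{eq:compare}
\df(\lambda)\le\df(0)\le\min\big[r\{\rank(X)+J_yd\},\ (p+J_xr)r_x+(d+J_yr)r_y\big].
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

Throughout, $K$ and the constants in $\lesssim$ and $\asymp$ are universal. Our only assumption concerns the errors.

\begin{assumption}\label{as:1}
There are $\sigma>0$ and a symmetric matrix $0\prec\Gamma\preceq I_{J_y}$ such that
\[
\E\exp\langle E,H\rangle\le\exp\{\sigma^2\|H(\Gamma^{1/2}\otimes I_d)\|_F^2/2\}\qquad\text{for all }H .
\]
\end{assumption}

By \emph{white noise} we mean independent $N(0,\sigma^2)$ entries, with $\Gamma=I$. Another example is given by independent centered Gaussian error curves with covariance operator at most $\sigma^2\mathcal G\otimes I_d$, where $\mathcal G$ is positive definite with norm at most one. There one can take $\tr(\Gamma)\le\tr(\mathcal G)$ for every $J_y$.

Write $\ell_\lambda(C)=\|XC-M\|_F^2+\lambda\|C\|_F^2$.

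\begin{theorem}[Oracle inequality]\label{thm:1}
Suppose Assumption \ref{as:1} holds. For every $X$, $M$, $\lambda\ge0$ and $\theta>0$, with probability at least $1-e^{-\theta}$,
\[
\sqrt{\ell_\lambda(\wh C_\lambda)}\le\inf_{C\in\Omega}\sqrt{\ell_\lambda(C)}+K\sigma\big\{\sqrt{\df(\lambda/L)}+\sqrt\theta\big\}.
\]
Moreover,
\begin{equation}\label{eq:oracle}
\E\,\ell_\lambda(\wh C_\lambda)\le2\inf_{C\in\Omega}\ell_\lambda(C)+K\sigma^2\df(\lambda/L).
\end{equation}
Conversely, for white noise, $M=0$ and every $X$ and $\lambda>0$, we have $\E\,\ell_\lambda(\wh C_\lambda)\ge\sigma^2\df(\lambda)$.
\end{theorem}

By \eqref{eq:compare}, the case $\lambda=0$, $M=XC_0$ contains \eqref{eq:lmc}, at the confidence level stated by LMC if $\theta$ is taken proportional to $\rank(X)+J_yd$. The last assertion shows that, for every design, the remainder in \eqref{eq:oracle} is correct up to the rescaling of $\lambda$.

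The proof, in Appendix A, has three steps. A Gaussian comparison first removes $U$ and $A$, leaving a trace regression. We then split its design into a part that depends on $O(\df)$ parameters and a part with small matrix variance. The splitting is a quantitative form of the argument of Flanders (1962) for spaces of matrices of bounded rank, with a log-determinant maximized in place of the rank. Finally, the first part is bounded by a moment method, and the second by the noncommutative Khintchine inequality, which is the only source of $L$.

We next compare with all estimators. For white noise, $M=XC_0$ and $0<R\le\infty$, let $\Omega_R=\{C\in\Omega:\|C\|_F\le R\}$ and
\[
\cR(R)=\inf_{\wh M}\sup_{C_0\in\Omega_R}\E\|\wh M-XC_0\|_F^2 .
\]
For finite $R$, put $\Psi(R)=\inf_{\lambda\ge0}\{\lambda R^2+\sigma^2\df(\lambda)\}$.

\begin{theorem}[Optimality]\label{thm:2}
Suppose the noise is white.
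\begin{enumerate}
\item[(a)] For every $X$,
\[
\sigma^2\df(0)\le\cR(\infty)\le\sup_{C_0\in\Omega}\E\|X\wh C-XC_0\|_F^2\le K\sigma^2\df(0).
\]
\item[(b)] For every $X$, $R<\infty$ and $0\le b<1/2$, there is a deterministic $\lambda$ such that
\[
\sup_{C_0\in\Omega_R}\E\|X\wh C_\lambda-XC_0\|_F^2\le\frac{KL^b}{1-2b}\,\sup_{c\ge1}\frac{\cR(cR)}{c^{2b}} .
\]
\item[(c)] Always $\cR(R)\lesssim\sqrt L\,\Psi(R)$. For every pair $r_x\le p$, there are a model with these values, a design and a radius for which $\cR(R)\gtrsim\sqrt L\,\Psi(R)$.
\end{enumerate}
\end{theorem}

Part (a) says that NRRR is minimax rate optimal on each design, however collinear. Part (b) concerns bounded signals. Whenever the minimax risk grows beyond $R$ no faster than the power $2b$ of the radius, NRRS is minimax up to a factor of order $L^b/(1-2b)$.

Part (c) shows that $L$ cannot be reduced. Suppose some estimators had risk $\lesssim\lambda R^2+\sigma^2\df(\lambda/L')$ on $\Omega_R$ for all $\lambda$, with $L'\ge1$. Replacing $\lambda$ by $\lambda\sqrt{L'}$ would give $\cR(R)\lesssim\sqrt{L'}\,\Psi(R)$, so $L'\gtrsim L$ on the design in (c).

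The ranks need not be known. Let $\mathcal M$ be a finite list of candidates. Each $m\in\mathcal M$ specifies ranks satisfying \eqref{eq:adm} and a value $\lambda_m\ge0$, and hence $\Omega_m$, $L_m$ and $\df_m$. We use penalized selection in the manner of Birg\'e and Massart (2001).

\begin{theorem}[Rank selection]\label{thm:3}
Suppose Assumption \ref{as:1} holds. Fix numbers $\mathrm{pen}(m)\ge K_0\sigma^2\df_m(\lambda_m/L_m)$, where $K_0$ is a large universal constant. Let $(\wh m,\widetilde C)$ minimize
\[
\|Y-XC\|_F^2+\lambda_m\|C\|_F^2+\mathrm{pen}(m)
\]
over $m\in\mathcal M$ and $C\in\Omega_m$, to within $\sigma^2$. With probability at least $1-2e^{-\theta}$,
\[
\|X\widetilde C-M\|_F^2\lesssim\min_m\Big\{\inf_{C\in\Omega_m}\ell_{\lambda_m}(C)+\mathrm{pen}(m)\Big\}+\sigma^2(1+\theta+\log|\mathcal M|).
\]
\end{theorem}

\section{Application to Generic and Functional Designs}\label{sec:app}

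\begin{corollary}\label{cor:1}
Suppose the noise is white. If $X$ has full column rank, and also for Lebesgue almost every $X$ when $n\ge r$, the minimax risk $\cR(\infty)$ and the maximum risk of NRRR are of order
\[
\sigma^2\big[\min\{nr,\ (p+J_xr)r_x\}+(d+J_yr)r_y\big].
\]
\end{corollary}

For example, with bounded ranks and $p=d=J_x=J_y$, the risk is of order $\sigma^2p$ at most, while \eqref{eq:lmc} gives $\sigma^2p^2$. LMC based their conjecture and their information criterion on the count
\[
\wh{\df}=r_x\{\rank(X)/J_x-r_x\}+r_y(d-r_y)+(J_yr_y+J_xr_x-r)r .
\]
By \eqref{eq:adm}, its last term is at least $r\max(J_xr_x,J_yr_y)\ge\max(r_x^2,r_y^2)$. Hence $\df(0)\le\wh{\df}\le4\,\df(0)$ under full column rank, and their count is then the minimax rate. For singular designs it can be too small. With $n=p=J_x^2$ and $d=J_y=r=r_x=r_y=1$, a generic design has $\wh{\df}=2\sqrt p-1$, but $\cR(\infty)\asymp\sigma^2p$.

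For curves, the natural condition is eigenvalue decay.

\begin{corollary}\label{cor:2}
Suppose Assumption \ref{as:1} holds and $M=XC_0$ with $C_0\in\Omega_R$, $R<\infty$. Let $\alpha>1/2$. Suppose that, for each unit $v\in\R^p$, the kernel $n^{-1}\sum_i\{v\T x_i(s)\}\{v\T x_i(s')\}$ has $j$th eigenvalue at most $j^{-2\alpha}$ for all $j$. Then, for a suitable $\lambda$,
\[
\frac1n\E\|X\wh C_\lambda-XC_0\|_F^2\le K_\alpha\bigg[\frac{\sigma^2\{pr_x+dr_y+rr_y\tr(\Gamma)\}}{n}+(LR^2)^{\frac1{2\alpha+1}}\Big(\frac{\sigma^2rr_x}{n}\Big)^{\frac{2\alpha}{2\alpha+1}}\bigg],
\]
where $K_\alpha$ depends only on $\alpha$.
\end{corollary}

The eigenfunctions may be unknown and may vary with $v$, and no lower bound on the eigenvalues is needed. With trace-class errors, the bound is uniform in $J_x$ and $J_y$. Its last term has the exponent familiar from scalar functional regression (Cai and Yuan, 2012). That term is free of $d$ and depends on $p$ only through $L$.

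\section{Discussion}\label{sec:disc}

Like \eqref{eq:lmc}, our results concern in-sample prediction by a global minimizer. We do not prove that the alternating algorithm finds one. Theorem \ref{thm:3} needs upper bounds on $\sigma$ and on $\df_m$. At $\lambda=0$ the latter are found by computing two matrix ranks at randomly drawn $V$ and $B$, but for $\lambda>0$ the definition involves a nonconvex maximization.

We also do not determine $\cR(R)$ for every design at every finite radius. The quantity $\Psi(R)$ is not always a lower bound, even in a linear model. For $X=I_n$ with one response and $R\ll\sigma\sqrt n$, it is of order $\sigma R\sqrt n$, while the zero estimator has risk at most $R^2$. An explicit description of the minimax risk in such weak-signal regimes remains open, as does the corresponding out-of-sample theory.

\section*{Appendix}
\subsection*{A: Proofs of Main Theoretical Results}

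\subsubsection*{Preliminaries}

Let $g$ be a standard Gaussian vector, $w(\cK)=\E\sup_{z\in\cK}\langle g,z\rangle$ the Gaussian width, and $\mathbb B$ the Euclidean unit ball. We write $P_{\cV}$ for the orthogonal projection onto $\cV$, $P_{\cV}^\perp=I-P_{\cV}$, and $\|\cdot\|_*$ for the nuclear norm. We use the following known facts. For the first three, see Boucheron, Lugosi and Massart (2013, Chapters 2, 5 and 13).

\begin{enumerate}
\item[(F1)] (Sudakov--Fernique.) If the increments of one centered Gaussian process have no larger variances than those of another, then its expected supremum is no larger.
\item[(F2)] (Sudakov.) A bounded set $\cK$ can be covered by $N_0$ unit balls, with $\log N_0\lesssim w(\cK)^2$.
\item[(F3)] If $f_1,\ldots,f_m$ are 1-Lipschitz, then $\E\max_if_i(g)\le\max_i\E f_i(g)+\sqrt{2\log m}$.
\item[(F4)] (Lust-Piquard, 1986; apply Proposition 2.3 of Tropp, 2015, to the Hermitian dilation.) For a centered jointly Gaussian matrix $G$ and an integer $m\ge1$, the Schatten norm satisfies
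\[
\E\|G\|_{S_{2m}}\le\sqrt{2m}\,\big[\max\{\tr[(\E GG\T)^m],\ \tr[(\E G\T G)^m]\}\big]^{1/(2m)}.
\]
\item[(F5)] (Talagrand; see Liaw et al., 2016, Theorem 4.1.) If a process on a bounded set $\cK$ has $\|Z_x-Z_y\|_{\psi_2}\le\sigma\|x-y\|$, then with probability at least $1-e^{-\theta}$,
$\sup_{x,y}|Z_x-Z_y|\lesssim\sigma\{w(\cK)+\sqrt\theta\operatorname{diam}(\cK)\}$.
\end{enumerate}

Multiplication by a contraction on either side does not increase $h_\lambda$. Further, if $\lambda>0$ and $ZZ^*\preceq Z_1Z_1^*+Z_2Z_2^*$ for real or complex matrices, then
\begin{equation}\label{eq:subadd}
h_\lambda(Z)\le h_\lambda(Z_1)+h_\lambda(Z_2),\qquad h_{\lambda,2k}(Z)\le2h_{\lambda,k}(Z_1)+2h_{\lambda,k}(Z_2).
\end{equation}
Indeed, with $S_i=Z_iZ_i^*$,
\[
h_\lambda(Z)\le\sum_i\tr\{S_i(\lambda I+S_1+S_2)^{-1}\}\le\sum_i\tr\{S_i(\lambda I+S_i)^{-1}\}.
\]
The second inequality follows from Weyl's bound $d_{2j-1}^2(Z)\le d_j^2(Z_1)+d_j^2(Z_2)$ and the subadditivity of $x/(x+\lambda)$. We use \eqref{eq:subadd} together with the following observation. If $\cV\subset\R^p$ has dimension at most $2s$ and $s\le p$, then
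\begin{equation}\label{eq:two}
P_{\cV}\preceq V_1V_1\T+V_2V_2\T\quad\text{for some real $p\times s$ frames }V_1,V_2 .
\end{equation}

The first lemma uses the moment method of Barvinok (2002), in the symmetric-subspace form of Harrow (2013).

\begin{lemma}\label{lem:poly}
If $f:\R^m\to\R^N$ is a polynomial map of degree at most two, then $w\{f(\R^m)\cap a\mathbb B\}\le4a\sqrt m$ whenever this set is nonempty.
\end{lemma}

\begin{proof}
For $m=0$ the set is a point. Otherwise, let $\Pi$ project onto the span of the tensors $f(x)^{\otimes m}$. Expanding in monomials of $x$ gives $\rank(\Pi)\le\binom{3m}{m}\le8^m$. Let $\zeta=(g+\mathrm ig')/\sqrt2$, where $g'$ is an independent copy of $g$. By Wick's formula, $\E\,\zeta^{\otimes m}(\zeta^{\otimes m})^*$ is $m!$ times the projection onto symmetric tensors. Every $z$ in the set satisfies
\[
\langle g,z\rangle^{2m}\le2^m|\langle\zeta^{\otimes m},z^{\otimes m}\rangle|^2\le(2a^2)^m\|\Pi\zeta^{\otimes m}\|^2 .
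\]
The right side has mean at most $(2a^2)^mm!\,8^m\le(16a^2m)^m$. Apply Jensen's inequality.
\end{proof}

\subsubsection*{A Width Bound for Trace Regression}

\begin{proposition}\label{prop:trace}
Let $\cT:\R^{p\times q}\to\R^N$ be linear, $\lambda>0$, $1\le s\le\min(p,q)$ and $L=\log(ep/s)$. Suppose that $h_\lambda(\cT|_{\cL})\le k$ whenever $\cL=\cV\otimes\R^q$ with $\dim\cV=s$, or $\cL=\R^p\otimes\cB$ with $\dim\cB=s$. Then the set
\[
\cK=\{\cT W:\ \rank(W)\le2s,\ \|\cT W\|^2+L\lambda\|W\|_F^2\le1\}
\]
has $w(\cK)\lesssim\sqrt k$.
\end{proposition}

Replacing $(\cT,W)$ by $(\cT/\sqrt\lambda,\sqrt\lambda W)$, we may assume $\lambda=1$. We may also assume $k>0$. Put $\kappa=8k/s$, and define the $N\times q$ matrix $T(u)$ by $T(u)b=\cT(ub\T)$.

\begin{lemma}\label{lem:compress}
There are subspaces $\cO\subset\R^N$, $\cV_0\subset\R^p$ and $\cB'\subset\R^q$, of dimensions at most $8k$, $2s$ and $\kappa$, such that
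\[
\|P_{\cO}^\perp T(u)P_{\cB'}^\perp\|_F^2\le\kappa\qquad\text{for every unit }u\perp\cV_0 .
\]
\end{lemma}

\begin{proof}
Extend $T$ complex-linearly. For a complex $p\times s$ frame $V=(v_1,\ldots,v_s)$, put $Z=(T(v_1),\ldots,T(v_s))$ and $S=I+ZZ^*$. By compactness, choose $V$ to maximize $\log\det S$. Let $\cV_0$ be the real span of the real and imaginary parts of the $v_i$.

The matrix $ZZ^*$ is a linear, order-preserving function of $VV^*$, and $VV^*\preceq P_{\cV_0}$. Hence \eqref{eq:subadd} and \eqref{eq:two} give
\[
\sum_{i=1}^s\tr\{T(v_i)^*S^{-1}T(v_i)\}=\tr(I-S^{-1})=h_1(Z)\le2k .
\]
Choose $i$ with the smallest summand, and write $T_0=T(v_i)$ and $H=T_0^*S^{-1}T_0$. Then $\tr H\le2k/s$. Also $0\preceq H\preceq I$, because $S\succeq T_0T_0^*$.

Fix a real unit vector $u\perp\cV_0$, and let $T_1=T(u)$. For complex $z$ with $|z|<1$, replacing $v_i$ by $\sqrt{1-|z|^2}\,v_i+zu$ gives another frame. It changes $S$ by
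\[
D=\sqrt{1-|z|^2}\,(zT_1T_0^*+\bar zT_0T_1^*)+|z|^2(T_1T_1^*-T_0T_0^*).
\]
Maximality implies $\tr(S^{-1}D)-\frac12\tr\{(S^{-1}D)^2\}\le O(|z|^3)$. Average over the argument of $z$, divide by $|z|^2$, and let $|z|\to0$. The terms in $z$, $\bar z$, $z^2$ and $\bar z^2$ average to zero, leaving
\[
\tr(S^{-1}T_1T_1^*)-\tr H-\tr(S^{-1}T_1HT_1^*)\le0 .
\]
Thus $\tr\{S^{-1}T_1(I-H)T_1^*\}\le2k/s$.

At most $4k$ eigenvalues of $I-S^{-1}$ exceed $1/2$. Let $\cO$ be spanned by the real and imaginary parts of their eigenvectors. Define $\cB'$ in the same way from $H$, which has at most $4k/s$ such eigenvalues. Neither space depends on $u$. We have $S^{-1}\succeq\frac12P_{\cO}^\perp$ and $I-H\succeq\frac12P_{\cB'}^\perp$, so the last trace is at least $\frac14\|P_{\cO}^\perp T_1P_{\cB'}^\perp\|_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
\emph{Step 1: subspaces.} Apply Lemma \ref{lem:compress} to $\cT$. Apply it again with rows and columns exchanged, obtaining $\cO'\subset\R^N$, $\cB_0\subset\R^q$ and $\cV'\subset\R^p$, of dimensions at most $8k$, $2s$ and $\kappa$. Let $P=P_{\cO+\cO'}$ and $\cT_0=(I-P)\cT$. Let $G=\cT_0^*g$, a Gaussian $p\times q$ matrix. Form the orthogonal decompositions
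\[
\R^p=\cV_0\oplus\cV_1\oplus\cV_2,\qquad\R^q=\cB_0\oplus\cB_1\oplus\cB_2,
\]
with $\cV_0\oplus\cV_1=\cV_0+\cV'$ and $\cB_0\oplus\cB_1=\cB_0+\cB'$. Both $\cV_1$ and $\cB_1$ have dimension at most $\kappa$. For any $p\times q$ matrix, write $W_{ij}=P_{\cV_i}WP_{\cB_j}$.

Since $\E\|u\T GP_{\cB_2}\|^2=\|(I-P)T(u)P_{\cB_2}\|_F^2$, and likewise after transposition, the two applications of the lemma give
\[
\E G_{i2}G_{i2}\T\preceq\kappa I,\qquad\E G_{2i}\T G_{2i}\preceq\kappa I,\qquad i=1,2 .
\]
In particular $\tr\E G_{12}\T G_{12}\le\kappa\dim\cV_1\le\kappa^2$. Split $\cB_2=\cB_3\oplus\cB_4$, where $\cB_3$ is spanned by the eigenvectors of $\E G_{12}\T G_{12}$ with eigenvalue above $\kappa$. Then $\dim\cB_3\le\kappa$. Split $\cV_2=\cV_3\oplus\cV_4$ in the same way, using $\E G_{21}G_{21}\T$. We obtain
\begin{equation}\label{eq:var}
\E G_{ij}G_{ij}\T\preceq\kappa I,\qquad\E G_{ij}\T G_{ij}\preceq\kappa I,\qquad ij\in\{14,41,22\}.
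\end{equation}

\emph{Step 2: splitting.} Let $W_0$ be the projection of $W$ onto $\cL_0=(\cV_0\otimes\R^q)\oplus(\cV_0^\perp\otimes\cB_0)$. This space is an orthogonal sum of four subspaces, each contained in a subspace covered by the hypothesis. By \eqref{eq:subadd}, $h_1(\cT_0|_{\cL_0})\le4k$. Separating the singular values above one from the rest gives $\cT_0|_{\cL_0}=\cT'+\cT''$, with $\rank(\cT')\le8k$ and $\|\cT''\|_F^2\le8k$. Each point of $\cK$ can now be written as $\cT W=y+x$, where
\begin{align*}
y&=P\cT W+\cT'W_0+\cT_0(W_{11}+W_{13}+W_{31}),\\
x&=\cT''W_0+\cT_0(W_{14}+W_{41}+W_{22}).
\end{align*}
Let $\cK_1$ and $\cK_2$ be the sets of these $y$ and $x$.

The first two terms of $y$ lie in a fixed subspace of dimension at most $24k$. The third is a linear function of the compression of $W$ to $(\cV_1\oplus\cV_3)\otimes(\cB_1\oplus\cB_3)$. This compression has rank at most $2s$ and at most $2\kappa$ rows and columns. It is therefore a product of two matrices with at most $8s\kappa=64k$ entries in total. Hence $\cK_1-\cK_1$ lies in the image of a polynomial map of degree two in at most $176k$ variables. Lemma \ref{lem:poly} gives
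\begin{equation}\label{eq:K1}
w\{(\cK_1-\cK_1)\cap4\mathbb B\}\lesssim\sqrt k .
\end{equation}

For $\cK_2$, note that $\|W\|_F\le L^{-1/2}\le1$. The term $\cT''W_0$ contributes at most $\sqrt{8k}$ to the width. Let $m=\lceil L\rceil\le2L$. For each block in \eqref{eq:var}, both traces in (F4) are at most $\kappa^{m-1}\E\|G_{ij}\|_F^2\le p\kappa^m$. As $\rank(W_{ij})\le2s$, H\"older's inequality gives
\[
\E\sup_W\langle G_{ij},W_{ij}\rangle\le\frac{(2s)^{\frac12-\frac1{2m}}}{\sqrt L}\,\E\|G_{ij}\|_{S_{2m}}\le\sqrt{\frac{4ms\kappa}{L}}\Big(\frac p{2s}\Big)^{\frac1{2m}}\le8\sqrt{ek}.
\]
Therefore $w(\cK_2)\lesssim\sqrt k$.

\emph{Step 3: localization.} Although $\|y+x\|\le1$, the two terms may be large separately. By (F2), cover $\cK_2$ by $N_0$ unit balls, with $\log N_0\lesssim k$. Fix one representation of each point of $\cK$, and partition $\cK$ by the first ball that contains $x$. In each nonempty part, choose a point $y_i+x_i$. Any other point $y+x$ of that part satisfies
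\[
\|y-y_i\|\le\|y+x\|+\|y_i+x_i\|+\|x-x_i\|\le4 .
\]
The part is thus contained in $y_i+\{(\cK_1-\cK_1)\cap4\mathbb B\}+\cK_2$, and by \eqref{eq:K1} its width is $\lesssim\sqrt k$. All parts lie in $\mathbb B$, so by (F3) taking their union adds at most $\sqrt{2\log N_0}\lesssim\sqrt k$.
\end{proof}

\subsubsection*{Removing the Response Factors}

The next lemma is a variant of Chevet's inequality.

\begin{lemma}\label{lem:peel}
Let $\cK$ be a set of $N\times m$ matrices with mutually orthogonal columns and nuclear norm at most $\nu$. Let $Q$ be a symmetric $q\times q$ contraction, with $q\ge m$. Then
\[
w\{ZU\T Q:\ Z\in\cK,\ U\text{ a }q\times m\text{ frame}\}\le\sqrt5\,\big\{w(\cK)+\nu(\|Q\|_F+\sqrt{2\log m})\big\}.
\]
\end{lemma}

\begin{proof}
Let $D$ and $D'$ be the diagonal matrices of column norms of $Z$ and $Z'$. Then $Z\T Z=D^2$, $\tr D\le\nu$ and $\|D-D'\|_F\le\|Z-Z'\|_F$. Hence
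\begin{align*}
\|\{ZU\T-Z'(U')\T\}Q\|_F&\le\|Z-Z'\|_F+\|D'(U-U')\T Q\|_F\\
&\le2\|Z-Z'\|_F+\|\{DU\T-D'(U')\T\}Q\|_F .
\end{align*}
By (F1), the width is at most $\sqrt5\,\E\sup\{\langle G,Z\rangle+\langle G',DU\T Q\rangle\}$, where $G$ and $G'$ are independent standard Gaussian matrices. If $g_1,\ldots,g_m$ are the rows of $G'$, the second term is at most $\nu\max_l\|Qg_l\|$. Apply (F3).
\end{proof}

\begin{proposition}\label{prop:width}
Let $\lambda\ge0$, $\Lambda=\Gamma^{1/2}$ and $\cD=\{\Delta\in\Omega-\Omega:\|X\Delta\|_F^2+L\lambda\|\Delta\|_F^2\le1\}$. Then
\[
w\{X\Delta(\Lambda\otimes I_d):\Delta\in\cD\}\lesssim\sqrt{\df(\lambda)} .
\]
\end{proposition}

\begin{proof}
As $\lambda\downarrow0$, these sets increase to a dense subset of the set for $\lambda=0$. Since $\df(\lambda)\le\df(0)$, we may assume $\lambda>0$. Each $\Delta\in\cD$ has nested ranks at most $(2r_x,2r,2r_y)$. Put $\rho=\max_Vh_{\lambda,r}(X_V)$ and $\eta=\max_Vh_{\lambda,r_y}(I_{J_y}\otimes X_V)$. We first show that
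\begin{equation}\label{eq:nuc}
\|X\Delta\|_*\le2\sqrt\rho,\qquad\|(X\Delta)^\downarrow\|_*\le2\sqrt\eta .
\end{equation}
Write $\Delta=(I\otimes V')F_0$, where $V'$ is a frame with at most $2r_x$ columns. Set
\[
S=X_{V'}\T X_{V'}+\lambda I,\qquad H=X_{V'}S^{-1/2},\qquad F_1=S^{1/2}F_0 .
\]
Then $X\Delta=HF_1$ and $\|F_1\|_F^2=\|X\Delta\|_F^2+\lambda\|\Delta\|_F^2\le1$. As $F_1$ is a left multiple of $\Delta$, we have $\rank(F_1)\le2r$ and $\rank(F_1^\downarrow)\le2r_y$. If $\Pi$ projects onto the column space of $F_1$, then
\[
\|HF_1\|_*^2\le\|H\Pi\|_F^2\|F_1\|_F^2\le h_{\lambda,2r}(X_{V'})\le4\rho,
\]
by \eqref{eq:subadd} and \eqref{eq:two}. The same argument for $(X\Delta)^\downarrow=(I_{J_y}\otimes H)F_1^\downarrow$ completes the proof of \eqref{eq:nuc}.

\emph{Removing $U$.} Let $m=\min(2r_y,d)$. For each $\Delta$, choose a $d\times m$ frame $U$ whose span contains the row space of $\Delta^\downarrow$, and put $\Delta'=\Delta(I_{J_y}\otimes U)$. Then
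\[
\{X\Delta(\Lambda\otimes I_d)\}^\downarrow=ZU\T,\qquad Z=\{X\Delta'(\Lambda\otimes I_m)\}^\downarrow=(\Lambda\otimes I_n)(X\Delta)^\downarrow U .
\]
Rotate $U$ within its span so that $Z$ has orthogonal columns. By \eqref{eq:nuc}, $\|Z\|_*\le2\sqrt\eta$. Lemma \ref{lem:peel} with $Q=I_d$ gives
\[
w\{X\Delta(\Lambda\otimes I_d)\}\lesssim w\{X\Delta'(\Lambda\otimes I_m)\}+\sqrt{\df_U(\lambda)} .
\]

\emph{Removing $A$.} Write $\Delta'=FA\T$, where $A$ is a frame with $\min(2r,J_ym)$ columns, rotated so that $XF$ has orthogonal columns. By \eqref{eq:nuc}, $\|XF\|_*\le2\sqrt\rho$. Apply Lemma \ref{lem:peel} with $Q=\Lambda\otimes I_m$. Since $\rho\|Q\|_F^2\le2\,\df_A(\lambda)$ and $\rho\log(2r)\le\rho r\le\df_B(\lambda)$,
\[
w\{X\Delta'(\Lambda\otimes I_m)\}\lesssim w\{XF\}+\sqrt{\df(\lambda)} .
\]

\emph{The remaining set.} We have $\rank(F^\rightarrow)\le2r_x$ and $\|XF\|_F^2+L\lambda\|F\|_F^2\le1$. Split $F$ into two groups of $r$ columns, padding with zeros if needed. Each group inherits both constraints. Hence $w\{XF\}\le2w(\cK)$, where $\cK$ is the set in Proposition \ref{prop:trace} for $s=r_x$, $q=J_xr$ and
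\[
\cT(W_1,\ldots,W_{J_x})=\sum_jX_jW_j,\qquad W_j\in\R^{p\times r}.
\]
On $\operatorname{span}(V)\otimes\R^q$, this map is isometrically equivalent to $B\mapsto X_VB$, for which $h_\lambda$ equals $rh_\lambda(X_V)$. On $\R^p\otimes\cB$ it is equivalent to $X_B$, where the rows of $(B_1,\ldots,B_{J_x})$ form an orthonormal basis of $\cB$. Proposition \ref{prop:trace} therefore applies with $k=\df(\lambda)$.
\end{proof}

\subsubsection*{Linear Submodels}

For a linear subspace $\cL\subset\Omega$, let $X|_{\cL}$ denote the map $C\mapsto XC$ on $\cL$, with Frobenius norms.

\begin{lemma}\label{lem:sub}
If $\Gamma=I$, then for each $\lambda\ge0$ some linear subspace $\cL\subset\Omega$ has $h_\lambda(X|_{\cL})=\df(\lambda)$.
\end{lemma}

\begin{proof}
We realize each of the four numbers. The choices below are possible by \eqref{eq:adm}, and in each the free parameters map isometrically to $C$.

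For $\df_V$, fix frames $A,U$ and a maximizing $B$, and let $V$ range over $\R^{p\times r_x}$. For $\df_B$, fix frames $A,U$ and a maximizing $V$, and let $B$ be free.

For the other two, fix a maximizing $V$, and let $b_1,\ldots,b_r$ be leading right singular vectors of $X_V$. For $\df_A$, fix $U$ and $B=(b_1,\ldots,b_r)$, and let $A$ be free. Each of $d_1(X_V),\ldots,d_r(X_V)$ then occurs $J_yr_y$ times. For $\df_U$, write $l=(j_l-1)J_y+i_l$ with $1\le i_l\le J_y$, so that $j_l\le r$ for $l\le r_y$. Take
\[
C=\sum_{l=1}^{r_y}(I_{J_x}\otimes V)b_{j_l}(e_{i_l}\otimes u_l)\T,\qquad u_l\in\R^d\text{ free}.
\]
These matrices satisfy the three rank constraints, and $\|XC\|_F^2=\sum_ld_{j_l}^2(X_V)\|u_l\|^2$. So each of the $r_y$ leading singular values of $I_{J_y}\otimes X_V$ occurs $d$ times.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:1}}

\begin{proof}
Put $\|\Delta\|_\lambda^2=\|X\Delta\|_F^2+\lambda\|\Delta\|_F^2$ and
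\[
\xi=\sup\{\langle E,X\Delta\rangle:\ \Delta\in\Omega-\Omega,\ \|\Delta\|_\lambda\le1\}.
\]
Index this process by $X\Delta(\Gamma^{1/2}\otimes I_d)$. By Assumption \ref{as:1}, its increments are sub-Gaussian with constant $\lesssim\sigma$. The index set contains zero. By Proposition \ref{prop:width} at $\lambda/L$, it has width $w\lesssim\sqrt{\df(\lambda/L)}$. Its diameter is at most $\min(2,\sqrt{2\pi}\,w)$. Thus (F5) and integration of the tail give
\begin{equation}\label{eq:xi}
\mathbb P\big[\xi>K\sigma\sqrt{\df(\lambda/L)+\theta}\,\big]\le e^{-\theta},\qquad\E\xi^2\lesssim\sigma^2\df(\lambda/L).
\end{equation}

For $C\in\Omega$, let $a^2=\ell_\lambda(\wh C_\lambda)$ and $b^2=\ell_\lambda(C)$. The triangle inequality gives $\|\wh C_\lambda-C\|_\lambda\le a+b$. Let $\delta=\sigma$ if $\lambda=0$, and $\delta=0$ otherwise. Comparing the criteria at $\wh C_\lambda$ and $C$,
\[
a^2\le b^2+2\langle E,X(\wh C_\lambda-C)\rangle+\delta^2\le b^2+2\xi(a+b)+\delta^2 .
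\]
Hence $(a-\xi)^2\le(b+\xi)^2+\delta^2$, and $a\le b+2\xi+\delta$. Since $X\ne0$, we have $\df(0)\ge1$. Both upper bounds now follow from \eqref{eq:xi}.

If $M=0$ and $\lambda>0$, then $\wh C_\lambda$ maximizes $2\langle E,XC\rangle-\|C\|_\lambda^2$ over a cone. Optimizing over the scale shows that the maximum equals $\|\wh C_\lambda\|_\lambda^2=\ell_\lambda(\wh C_\lambda)$. It is at least the maximum over the subspace of Lemma \ref{lem:sub}. The latter is the quadratic form of the ridge hat matrix in $E$, with mean $\sigma^2\df(\lambda)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:2}}

\begin{proof}
(a) By Lemma \ref{lem:sub}, the possible means include a linear space of dimension $\df(0)$. The minimax risk on that space is $\sigma^2\df(0)$. The upper bound is \eqref{eq:oracle}.

(b) Fix a linear subspace $\cL\subset\Omega$. For $\mu>0$, let $k(\mu)$ count the squared singular values of $X|_{\cL}$ that are at least $\mu$. We claim that, for every $R$,
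\begin{equation}\label{eq:cube}
\cR(R)\ge\tfrac17\min\{\mu R^2,\sigma^2k(\mu)\}.
\end{equation}
If $k(\mu)\ge1$, let $\tau^2=\min\{\sigma^2,\mu R^2/k(\mu)\}$. Give the mean independent uniform coordinates $\pm\tau$ along the corresponding left singular vectors. These means come from points of $\Omega_R$. Any estimator misses each sign with probability at least $\mathbb P\{N(0,1)>1\}>1/7$, and a miss costs at least $\tau^2$. This proves \eqref{eq:cube}.

Let $\bar\cR=\sup_{c\ge1}c^{-2b}\cR(cR)$. It is positive by \eqref{eq:cube} and finite by (a). Put $\mu_1=8\bar\cR/R^2$ and $a=b/(1-b)<1$. For $\mu\le\mu_1$, choose $c\ge1$ with $\mu=\mu_1c^{2b-2}$. Then $\mu c^2R^2=8c^{2b}\bar\cR>7\cR(cR)$. So \eqref{eq:cube} at radius $cR$ forces
\[
\sigma^2k(\mu)\le7c^{2b}\bar\cR=7\bar\cR(\mu_1/\mu)^a .
\]
By monotonicity, $\sigma^2k(\mu)\le7\bar\cR\{1+(\mu_1/\mu)^a\}$ for all $\mu>0$. For $\nu>0$, it follows that
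\[
\sigma^2h_\nu(X|_{\cL})=\sigma^2\int_0^\infty\frac{\nu k(\mu)}{(\mu+\nu)^2}\,d\mu\le7\bar\cR\Big\{1+\frac2{1-2b}\Big(\frac{\mu_1}\nu\Big)^a\Big\}.
\]
Here we used $\int_0^\infty x^{-a}(1+x)^{-2}dx\le(1-a)^{-1}+\frac12\le2/(1-2b)$. By Lemma \ref{lem:sub}, the same bound holds for $\sigma^2\df(\nu)$. Take $\lambda=\mu_1L^b$ and $\nu=\lambda/L$. Then $(\mu_1/\nu)^a=L^b$ and $\lambda R^2=8L^b\bar\cR$, and \eqref{eq:oracle} gives the claim.

(c) For the upper bound, apply \eqref{eq:oracle} with penalty $\lambda\sqrt L$, and use $\df(\lambda/\sqrt L)\le\sqrt L\,\df(\lambda)$.

For the example, take $n=J_x=p$, $d=J_y=r=r_y=1$ and $X_j=e_je_j\T$. Then $XC$ is the diagonal of the $p\times p$ matrix $C^\rightarrow$. For all normalized $V$ and $B$, we have $\|X_V\|_F^2=\|X_B\|_F^2=r_x$. Hence $\df(\lambda)\le r_x/\lambda$ and $\Psi(R)\le2\sigma R\sqrt{r_x}$.

Let $m=\lfloor p/r_x\rfloor$, $\tau^2=\frac12\sigma^2\log(2m)\asymp\sigma^2L$ and $R^2=r_x\tau^2$. Choose $r_x$ disjoint groups of $m$ coordinates. Independently in each group, draw the mean uniformly from the $2m$ vectors $\pm\tau e_j$. Such a mean is produced by a diagonal $C^\rightarrow$ of rank $r_x$ and norm $R$.

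Within a group, each likelihood ratio $\Lambda_i$ against the zero mean has $\E_0\Lambda_i^2=e^{\tau^2/\sigma^2}=\sqrt{2m}$. The probability of identifying the mean of that group is therefore at most
\[
\frac1{2m}\E_0\max_i\Lambda_i\le\frac1{2m}\Big(\sum_i\E_0\Lambda_i^2\Big)^{1/2}=(2m)^{-1/4}\le2^{-1/4}.
\]
The candidates are at least $\sqrt2\tau$ apart, so an estimate with squared error below $\tau^2/2$ identifies the mean. Thus $\cR(R)\ge(1-2^{-1/4})r_x\tau^2/2$, while $\Psi(R)\le2\sigma r_x\tau$. Their ratio is $\gtrsim\tau/\sigma\asymp\sqrt L$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:3}}

\begin{proof}
Choose deterministic $C_m\in\Omega_m$ that minimize $\ell_{\lambda_m}$ to within $\sigma^2$. Let $m_*$ attain the minimum in the statement. Define $\xi_m$ as in the proof of Theorem \ref{thm:1}, and let
\[
\omega_m=K\sigma\{\df_m(\lambda_m/L_m)+\theta+\log|\mathcal M|\}^{1/2}.
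\]
By \eqref{eq:xi}, Assumption \ref{as:1} and a union bound, with probability at least $1-2e^{-\theta}$ we have, for all $m$,
\[
\xi_m\le\omega_m,\qquad\langle E,X(C_m-C_{m_*})\rangle\le\omega_m\|X(C_m-C_{m_*})\|_F .
\]
Put $a^2=\ell_{\lambda_{\wh m}}(\widetilde C)$ and $b^2=\ell_{\lambda_{m_*}}(C_{m_*})$. Since $\ell_{\lambda_{\wh m}}(C_{\wh m})\le(a+\sigma)^2$,
\[
\|\widetilde C-C_{\wh m}\|_{\lambda_{\wh m}}\le2a+\sigma,\qquad\|X(C_{\wh m}-C_{m_*})\|_F\le a+\sigma+b .
\]
Comparing criteria gives
\[
a^2+\mathrm{pen}(\wh m)\le b^2+\mathrm{pen}(m_*)+\sigma^2+2\omega_{\wh m}(3a+b+2\sigma).
\]
The last term is at most $a^2/2+b^2+\sigma^2+23\omega_{\wh m}^2$. If $K_0\ge23K^2$, then $\mathrm{pen}(\wh m)$ absorbs the part involving $\df_{\wh m}$. Rearranging proves the theorem.
\end{proof}

\subsection*{B: Proofs of the Corollaries}

\subsubsection*{Proof of Corollary \ref{cor:1}}

\begin{proof}
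By Theorem \ref{thm:2}(a), it suffices to evaluate $\df(0)$. In both cases $\max_V\rank(X_V)=\min(n,J_xr_x)\ge r$. Hence
\[
\df_B(0)=r\min(n,J_xr_x),\qquad\df_A(0)=J_yr_yr,\qquad\df_U(0)=dr_y .
\]
Always $\df_V(0)\le\min(pr_x,nr)$. Under full column rank, the map $V\mapsto\sum_jX_jVB_j$ is injective, and equality holds.

For generic $X$ we exhibit a suitable $B$; the required blocks exist by \eqref{eq:adm}. If $r_x\le r$, let $m=\lfloor r/r_x\rfloor$, and choose $B$ so that the map is $V\mapsto m^{-1/2}(X_1V,\ldots,X_mV,0)$. Its rank is $r_x\min(p,mn)$. If $r_x>r$, split $V$ into blocks $V_j$ of $r$ columns, padding the last with zeros, and choose $B$ so that the map is $V\mapsto\sum_jX_jV_j$. Its rank is at least $r\min(n,\lfloor r_x/r\rfloor p)$. In either case $\df_V(0)\ge\frac12\min(pr_x,nr)$.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:2}}

\begin{proof}
For a unit vector $v$, the matrix $X_v\T X_v/n$ is a compression of the integral operator with the stated kernel. So $d_j^2(X_v)\le nj^{-2\alpha}$. Applying \eqref{eq:subadd} across the columns of $V$ gives, for $\nu>0$,
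\[
\df_B(n\nu)\le rr_x\int_0^\infty\min(1,x^{-2\alpha}/\nu)\,dx=\frac{2\alpha}{2\alpha-1}\,rr_x\nu^{-1/(2\alpha)}.
\]
Also $\df_V\le pr_x$, $\df_U\le dr_y$ and $\df_A\le rr_y\tr(\Gamma)$. Apply \eqref{eq:oracle} with $\lambda=nL\nu$ and $\nu=\{\sigma^2rr_x/(nLR^2)\}^{2\alpha/(2\alpha+1)}$.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Barvinok, A. (2002), ``Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits,'' \emph{Foundations of Computational Mathematics}, 2, 393--412.

Birg\'e, L. and Massart, P. (2001), ``Gaussian model selection,'' \emph{Journal of the European Mathematical Society}, 3, 203--268.

Boucheron, S., Lugosi, G. and Massart, P. (2013), \emph{Concentration Inequalities}, Oxford University Press.

Brogat-Motte, L., Rudi, A., Brouard, C., Rousu, J. and d'Alch\'e-Buc, F. (2022), ``Vector-valued least-squares regression under output regularity assumptions,'' arXiv:2211.08958.

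Bunea, F., She, Y. and Wegkamp, M. (2011), ``Optimal selection of reduced rank estimators of high-dimensional matrices,'' \emph{Annals of Statistics}, 39, 1282--1309.

Cai, T. T. and Yuan, M. (2012), ``Minimax and adaptive prediction for functional linear regression,'' \emph{Journal of the American Statistical Association}, 107, 1201--1216.

Caponnetto, A. and De Vito, E. (2007), ``Optimal rates for the regularized least-squares algorithm,'' \emph{Foundations of Computational Mathematics}, 7, 331--368.

Donoho, D., Liu, R. and MacGibbon, B. (1990), ``Minimax risk over hyperrectangles, and implications,'' \emph{Annals of Statistics}, 18, 1416--1437.

Flanders, H. (1962), ``On spaces of linear transformations with bounded rank,'' \emph{Journal of the London Mathematical Society}, 37, 10--16.

Harrow, A. (2013), ``The church of the symmetric subspace,'' arXiv:1308.6595.

Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011), ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' \emph{Annals of Statistics}, 39, 2302--2329.

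Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2016), ``A simple tool for bounding the deviation of random matrices on geometric sets,'' arXiv:1603.00897.

Liu, X., Ma, S. and Chen, K. (2020), ``Multivariate functional regression via nested reduced-rank regularization,'' arXiv:2003.04786.

Luo, Y. and Zhang, A. (2022), ``Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay,'' arXiv:2206.08756.

Lust-Piquard, F. (1986), ``In\'egalit\'es de Khintchine dans $C_p$ ($1<p<\infty$),'' \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 303, 289--292.

Mukherjee, A. and Zhu, J. (2011), ``Reduced rank ridge regression and its kernel extensions,'' \emph{Statistical Analysis and Data Mining}, 4, 612--622.

Oseledets, I. (2011), ``Tensor-train decomposition,'' \emph{SIAM Journal on Scientific Computing}, 33, 2295--2317.

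Qin, Z. and Zhu, Z. (2024), ``Computational and statistical guarantees for tensor-on-tensor regression with tensor train decomposition,'' arXiv:2406.06002.

Tropp, J. (2015), ``Second-order matrix concentration inequalities,'' arXiv:1504.05919.

Zhang, Y. and Kileel, J. (2023), ``Covering number of real algebraic varieties and beyond: improved bounds and applications,'' arXiv:2311.05116.

\endgroup
\end{document}
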